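\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\kcal}{\mathsf{KLCal}}
\newcommand{\CD}{\mathsf{CalDist}}
\newcommand{\sreg}{\mathsf{SReg}}
\newcommand{\breg}{\mathsf{BREG}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Near-Constant KL-Distance to Calibration via Level Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

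\begin{document}
\maketitle

\begin{abstract}
Online calibration error must grow polynomially with the horizon $T$. This holds for $\ell_2$-Calibration and for the stronger KL-Calibration of \citet{luo2025}, who obtain the rate $\tilde\cO(T^{1/3})$. We ask how far, in the same two divergences, the forecasts have to be from \emph{some} perfectly calibrated sequence. We show that they hardly have to be far at all: (a) an explicit deterministic forecaster, which does not know $T$, stays within total squared distance $\cO(1)$ and total KL-divergence $\cO(\log^* T)$ of perfect calibration on every outcome sequence; (b) the iterated logarithm cannot be removed, since every forecaster can be forced to KL-distance $\Omega(\sqrt{\log^* T})$.

The first result determines the minimax $\ell_r$-distance to calibration for every $r\ge1$. It is out of reach for truthful forecasting, which can incur $\Omega(T^{1/5})$ even when the true probabilities are known. We also give an efficient randomized forecaster that has polylogarithmic KL-distance and, for all bounded proper losses at once, $\tilde\cO(\sqrt T)$ swap regret and $\tilde\cO(\sqrt T)$ regret to any given set of experts. Our main tool is an exact calibration identity for the level crossings of the forecast path.
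\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
We study sequential forecasting of binary outcomes. In each round $t=1,\dots,T$, a forecaster announces $p_t\in[0,1]$ and an adversary, who has not seen $p_t$, reveals $y_t\in\{0,1\}$. A sequence $q\in[0,1]^T$ is \emph{perfectly calibrated} if $\sum_{t:q_t=v}(y_t-v)=0$ for every $v$. We call such a sequence a \emph{witness}. One witness is always at hand: replace each forecast $p$ by the mean outcome $\rho_p$ of the rounds in which it was issued. The usual calibration errors measure the distance to this particular witness:
\[
\Cal_r=\sum_{t=1}^T|\rho_{p_t}-p_t|^r,\qquad \kcal=\sum_{t=1}^T\KL(\rho_{p_t},p_t).
\]
The second measure is due to \citet{luo2025}. They showed that it equals the swap regret of the log loss, that it controls the swap regret of many other proper losses, and that $\E[\kcal]=\tilde\cO(T^{1/3})$ is attainable.

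For the squared loss and the log loss, external regret is only logarithmic, and one may hope for calibration at a similar rate. For the measures above this is impossible. Since $\Cal_2\ge\Cal_1^2/T$, the lower bounds on $\Cal_1$ of \citet{qiao2021}, \citet{dagan2025} and \citet{noarov2026} force $\E[\Cal_2]$ and $\E[\kcal]$ to be $\Omega(T^{0.16})$.

These lower bounds concern one witness. They leave open whether the forecasts are really far from being calibrated. The \emph{distance to calibration} of \citet{blasiok2023} and \citet{qiao2024} addresses that question by using the best witness. We consider it in the same divergences as above:
\begin{equation}\label{eq:dist}
\CD_r\coloneqq\min_{q\text{ witness}}\sum_{t=1}^T|q_t-p_t|^r,\qquad
\CD_\KL\coloneqq\min_{q\text{ witness}}\sum_{t=1}^T\KL(q_t,p_t).
\end{equation}
The minimax rate of $\CD_1$ is $\Theta(\sqrt T)$ \citep{qiao2024,arunachaleswaran2025,ji2026}. The other two measures of interest are more demanding, because $\CD_1^2/T\le\CD_2\le\CD_\KL$. The best published bounds on them that we know of are the $\tilde\cO(T^{1/3})$ inherited from $\Cal_2$ and $\kcal$. We show that their minimax rates are $\Theta(1)$ and $(\log^*T)^{\Theta(1)}$, respectively.

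\subsection{Contributions and Technical Overview}
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:implications}, we record what a nearby witness gives. A single witness controls all $\ell_r$-distances and the Bregman divergences of many proper losses.

\item In Section~\ref{sec:upper}, we prove our main result: a deterministic forecaster with $\CD_2=\cO(1)$ and $\CD_\KL=\cO(\log^*T)$ at every horizon. In particular, for all $\eps$ at once, only $\cO(1/\eps^2)$ of its forecasts differ from the witness by more than $\eps$, however large $T$ is. The forecast rises after a one and falls after a zero, and it slows down at levels that it has crossed often. Upward and downward crossings of a level alternate, and we build the witness by pairing them.

\item In Section~\ref{sec:lower}, we prove that every forecaster, even a randomized one that knows $T$, can be forced to $\E[\CD_\KL]=\Omega(\sqrt{\log^*T})$. Thus the KL-distance is strictly harder to minimize than the squared distance. We also show that announcing the true conditional probabilities can give $\E[\CD_2]=\Omega(T^{1/5})$. This is the strategy behind the usual minimax proofs of calibration, so a different approach is needed here.

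\item In Section~\ref{sec:swap}, we show that a small distance is compatible with accuracy and with decision making. A polynomial-time forecaster achieves, with high probability, polylogarithmic $\CD_\KL$ together with $\tilde\cO(\sqrt T)$ swap regret and $\tilde\cO(\sqrt T)$ regret to a set of experts, for every bounded proper loss. With one expert, this recalibrates an arbitrary online predictor.
\end{itemize}

\subsection{Related Work}
\paragraph{Distance to calibration}
\citet{blasiok2023} introduced the distance, and a fractional relaxation of it, in the offline setting. \citet{qiao2024} proved $\E[\CD_1]=\cO(\sqrt T)$ online. We follow them in viewing a fractional witness as a transport plan that is rounded afterwards. They also observed that correcting past errors can beat truthful forecasting. The closest predecessor of our algorithm is the deterministic forecaster of \citet{arunachaleswaran2025}, which achieves $\CD_1\le2\sqrt T+1$. It builds on \citet{foster1999} and \citet{gupta2022}, and its analysis sends each one to the grid point above and each zero to the grid point below. With $m$ grid points, that analysis gives $\CD_2=\cO(T/m^2+m)$, which is $\cO(T^{1/3})$ at best. \citet{ji2026} proved the lower bound $\E[\CD_1]=\Omega(\sqrt T)$. Deterministic forecasting under relaxed notions of calibration goes back to \citet{kakade2008}, and \citet{mannor2007} studied exponential smoothing for this purpose.

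\paragraph{Simultaneous swap regret minimization}
The rate $\tilde\cO(T^{1/3})$ was obtained for $\Cal_2$ by \citet{foster2023}, for its distributional version by \citet{fishelson2025}, and for $\kcal$ by \citet{luo2025}, whose arcsine grid (see also \citealp{kotlowski2016}) we use in Section~\ref{sec:swap}. \citet{hu2024} achieved $\tilde\cO(\sqrt T)$ swap regret for all bounded proper losses, and $\Omega(\sqrt T)$ is necessary \citep{kleinberg2023}. Our regret analysis uses the reduction to thresholds from these two works and the summation over bins of \citet{hu2024}.

\paragraph{Recalibration}
Recalibration of an online predictor was introduced by \citet{kuleshov2017}. \citet{hu2026} give optimal guarantees for it in terms of $\Cal_1$ and $\Cal_2$, which are necessarily polynomial in $T$. The hedging step in Section~\ref{sec:swap} is the randomized defensive forecasting of \citet{vovk2005}. Adaptively growing sets of forecasts are also used by \citet{huang2026}.

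\section{Preliminaries and Background}\label{sec:prelim}
\paragraph{Notation}
We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Let $\log_+x=\max\{0,\log x\}$. For $T\ge2$, $\log^*T$ is the number of logarithms needed to bring $T$ down to at most $1$. A round is called a \emph{one} or a \emph{zero} according to its outcome.

\paragraph{KL-Divergence}
With $g(x)=x\log x-x+1$, the divergence between Bernoulli laws is $\KL(q,p)=p\,g(\frac qp)+(1-p)\,g(\frac{1-q}{1-p})$. We have $(\sqrt x-1)^2\le g(x)\le(x-1)^2$ and $g(x)\lesssim(1+\log_+x)(\sqrt x-1)^2$. Therefore
\begin{align}
\KL(q,p)&\ge(\sqrt q-\sqrt p)^2,\label{eq:kl-lower}\\
\KL(q,p)&\lesssim\big(1+\log_+(q/p)\big)(\sqrt q-\sqrt p)^2\qquad\text{if }0<p\le1/2.\label{eq:kl-upper}
\end{align}

\paragraph{Proper Losses}
A loss $\ell(p,y)$ is proper if $p=q$ minimizes $\E_{y\sim q}\,\ell(p,y)$ for every $q$. The minimum value $\ell(q)$ is its univariate form. The excess loss of reporting $p$ when the truth is $q$ is the Bregman divergence $\breg_{-\ell}(q,p)=\E_{y\sim q}[\ell(p,y)-\ell(q,y)]$. Let $\cL$ be the set of proper losses with values in $[-1,1]$. Swap regret is $\sreg^\ell=\sup_{\sigma:[0,1]\to[0,1]}\sum_t(\ell(p_t,y_t)-\ell(\sigma(p_t),y_t))$.

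\paragraph{Transport}
We use a known comparison between quadratic transport cost and a weighted negative Sobolev norm \citep{jourdain2012,peyre2018}. Appendix~\ref{app:upper} proves the form that we need.

\begin{lemma}\label{lem:transport}
Let $\mu$ consist of $m$ unit atoms, and let $\nu$ have mass $m$ and a piecewise continuous density $f$, both on a bounded interval. Let $D(z)=\mu((-\infty,z])-\nu((-\infty,z])$, and suppose that $D=0$ almost everywhere on $\{f=0\}$. Then the quantile functions satisfy
\[
\int_0^m\big(Q_\mu(\sigma)-Q_\nu(\sigma)\big)^2d\sigma\le4\int_{f>0}\frac{D(z)^2}{f(z)}\,dz.
\]
\end{lemma}

\paragraph{Problem Setting}
The adversary is adaptive: it may randomize and may use all earlier forecasts and outcomes. Any partition of the rounds into groups gives a witness, by letting $q_t$ be the mean outcome of the group containing $t$. All our witnesses are built in this way.

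\section{Implications of a Small Distance to Calibration}\label{sec:implications}
If the outcome of round $t$ were drawn with the calibrated probability $q_t$, an agent with loss $\ell$ would lose $\breg_{-\ell}(q_t,p_t)$ by acting on $p_t$. One witness bounds this quantity for many agents at once.

\begin{proposition}\label{prop:implications}
Let $q$ be a witness with $\sum_t(q_t-p_t)^2\le D_2$ and $\sum_t\KL(q_t,p_t)\le D_\KL$. Then $\CD_r\le T^{1-r/2}D_2^{r/2}$ for $1\le r\le2$, and $\CD_r\le D_2$ for $r\ge2$. Moreover, for a proper loss $\ell$,
\[
\sum_{t=1}^T\breg_{-\ell}(q_t,p_t)\le
\begin{cases}
GD_2/2&\text{if }|\ell''(u)|\le G,\\
GD_\KL&\text{if }|\ell''(u)|\le G/(u(1-u)),\\
4\sqrt{TD_2}&\text{if }\ell\in\cL.
\end{cases}
\]
In the first two cases, the univariate form is assumed continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$.
\end{proposition}

The proof, in Appendix~\ref{app:implications}, uses the comparisons between divergences from \citet{luo2025}. The second case covers the log loss and the Tsallis losses. A small distance does not by itself give small swap regret on the realized outcomes. Section~\ref{sec:swap} obtains the two guarantees together.

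\section{Achieving Near-Constant Distance to Calibration}\label{sec:upper}
\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:chain} is deterministic and does not use the horizon. For every $T\ge2$ and every $y_1,\dots,y_T$, there is a witness $q$ with
\[
\sum_{t=1}^T(q_t-p_t)^2=\cO(1)\qquad\text{and}\qquad\sum_{t=1}^T\KL(q_t,p_t)=\cO(\log^*T).
\]
\end{theorem}

The idea is to move the forecast up after a one and down after a zero, and to spread each round over the interval that its move traverses. We choose the speeds so that an upward and a downward crossing of level $u$ deposit ones and zeros in the ratio $u:(1-u)$. Crossings alternate, so the deposits at each level are exactly calibrated, apart from at most one unmatched crossing. We give the $k$-th crossing in each direction weight $2k-1$. After $k$ crossings, a level holds mass of order $k^2$. Its unmatched mass is $\cO(k)$, and so is the number of rounds carried across it. Each of these defects costs its square divided by the mass, which is $\cO(1)$ per unit length for every $k$.

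Two difficulties arise near $0$ and $1$. First, raising a small forecast $p$ to $q$ costs about $q\log(1/p)$, so rounds can be pooled cheaply only across scales that are at most one exponential apart. We therefore use one \emph{module} for each such range. Second, a witness must use whole rounds, which is costly if many dyadic scales each hold a fraction of a one. Each module therefore opens its range gradually.

\paragraph{Modules}
A module has a parameter $n\in\mathbb N$. With $\beta=2^{-n}$, it maps a position $x$ to the odds and the forecast
\[
o(x)=\frac1n\big(\min\{1,\max\{\beta,x\}\}\big)^2,\qquad\psi(x)=\frac{o(x)}{1+o(x)}.
\]
It stores a position $x$, initially $2$, and a counter $H$, initially $0$. Let $a(z)$ and $b(z)$ be the numbers of its earlier up-steps and down-steps that crossed $z$. A step from $x$ ends at the point $x'$ given by
\begin{equation}\label{eq:steps}
\text{up-step: }\int_x^{x'}(2a(z)+1)\,dz=1,\qquad\text{down-step: }\int_{x'}^x\frac{2b(z)+1}{o(z)}\,dz=1.
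\end{equation}
The module is \emph{high} if $x\ge1$. It is \emph{low} if $x\le\phi$, where $\phi=\max\{\beta,1/(H+2)\}$ is its \emph{floor}.

A \emph{chain} consists of modules $M_1,M_2,\dots$ with parameters $n_1=1$ and $n_{i+1}=4^{n_i}n_i$. Thus the largest forecast of $M_1$ is $1/2$, and the smallest forecast of $M_i$ is the largest forecast of $M_{i+1}$. We use one chain for forecasts up to $1/2$. A mirror chain, which reads $1-y_t$ as its outcome and announces $1-\psi$, handles the other side. Round $t$ takes $\cO(t)$ arithmetic operations, since $a$ and $b$ are step functions.

\begin{algorithm}[ht]
\caption{Level-crossing forecaster (in the coordinates of the active chain)}\label{alg:chain}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Let $M_i$ be the first module of the active chain that is not low. Forecast its value $\psi(x)$.
\STATE \textbf{if} the outcome is $0$: make a down-step in $M_i$;
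\STATE \textbf{else if} $M_i$ is not high: make an up-step in $M_i$;
\STATE \textbf{else if} $i\ge2$: make an up-step in $M_{i-1}$ and increase its counter $H$ (we call this a \emph{hit});
\STATE \textbf{else}: activate the other chain and make a down-step in its first module.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each round belongs to the module that steps in it. The core of the proof is the following lemma.

\begin{lemma}\label{lem:module}
At any time, the rounds of a module with parameter $n$ can be partitioned into groups whose means $q_t$ satisfy $\sum_t\KL(q_t,p_t)\lesssim1$ and $\sum_t(q_t-p_t)^2\lesssim1/n$.
\end{lemma}

Only $\cO(\log^*T)$ modules are reached and $\sum_i1/n_i<2$, so Theorem~\ref{thm:main} follows. The proofs are in Appendix~\ref{app:upper}. That of Lemma~\ref{lem:module} has three steps.

\paragraph{Step I} The spread-out ones and zeros have densities $a^2$ and $b^2/o$. We match the rounds to these densities in sorted order. By Lemma~\ref{lem:transport}, this costs $\cO(1)$ in total.

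\paragraph{Step II} The floor descends only in response to hits, and each hit deposits a whole one. This shows that the intervals holding one unit of ones are short relative to their distance from $0$.

\paragraph{Step III} We merge consecutive intervals into groups and show that the mean of each group is close to the forecasts of its rounds.

\begin{corollary}\label{cor:rates}
For every fixed $r\ge1$, the minimax value of $\E[\CD_r]$ is $\Theta(T^{\max\{0,1-r/2\}})$, and Algorithm~\ref{alg:chain} attains all these rates simultaneously. With a single witness, its Bregman distances in the three cases of Proposition~\ref{prop:implications} are $\cO(G)$, $\cO(G\log^*T)$ and $\cO(\sqrt T)$.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
Unlike the squared distance, the KL-distance cannot be kept bounded.

\begin{theorem}\label{thm:lower}
For every large $T$, there is an adaptive adversary against which every forecaster, possibly randomized, has $\E[\CD_\KL]=\Omega(\sqrt{\log^*T})$.
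\end{theorem}

Say that a zero with forecast $p$ \emph{pays} $p$. If a group with a small positive mean is forecast accurately, then its zeros pay about as much as it has ones, and hence at least about $1$. A small, isolated payment of constant size therefore has constant cost. The adversary works through $\Omega(\log^*T)$ ranges of probabilities, from the smallest upwards. In each range it produces rare ones until the forecaster starts paying for them, and then it leaves. The forecaster can protect $B$ upcoming ranges by paying in advance, but that costs $\Omega(B)$ if no further ones arrive. Balancing $B$ against $(\log^*T)/B$ gives the bound.

Our second lower bound shows that Theorem~\ref{thm:main} beats the true probabilities by a polynomial factor. Both proofs are in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:truthful}
There are $\theta_1,\dots,\theta_T\in[1/4,3/4]$ such that, for independent $y_t\sim\mathrm{Ber}(\theta_t)$, the forecasts $p_t=\theta_t$ have $\E[\CD_2]=\Omega(T^{1/5})$.
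\end{proposition}

\section{High Probability Bound for KL-Distance and Swap Regret}\label{sec:swap}
We now add side information. Before each round, $N\ge1$ experts announce forecasts $e_{t,1},\dots,e_{t,N}$ from a fixed finite set $\Gamma\subset[0,1]$. Let $T\ge4$ be known, let $\delta\in(0,1)$, and put $L=C_0\log(TN|\Gamma|/\delta)$ for a large absolute constant $C_0$.

\begin{theorem}\label{thm:swap}
Algorithm~\ref{alg:cells} runs in time polynomial in $T$, $N$ and $|\Gamma|$. With probability at least $1-\delta$, it achieves $\CD_\KL=\cO(L^5)$ and, for all $\ell\in\cL$ and $j\le N$,
\[
\sreg^\ell=\cO(L^2\sqrt T),\qquad\sum_{t=1}^T\big(\ell(p_t,y_t)-\ell(e_{t,j},y_t)\big)=\cO(L^2\sqrt T).
\]
\end{theorem}

A single slow path cannot follow experts whose advice jumps around. We therefore run many paths, each near its own small interval, and choose among them at random.

\paragraph{Cells}
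Let $\omega(u)=\frac2\pi\arcsin\sqrt u$ and $d(u,v)=|\omega(u)-\omega(v)|$. Let $K\in[\sqrt T,2\sqrt T)$ be a power of two, and let $\cZ=\{\omega^{-1}(k/K):0<k<K\}$. A \emph{cell} of width $h$ is the preimage under $\omega$ of a closed dyadic interval of length $h$. It stores a state $s$, initially its midpoint. Its forecast $p_t(c)$ is the point of $\cZ$ nearest to $s$ in the metric $d$. We start with the two cells of width $1/2$. A cell is replaced by its two children once it has been used
\[
n(h)=\big\lceil\min\{h^{-3},\sqrt T/h\}\big\rceil
\]
times. Cells with $h<1/\sqrt T$ never split. Hence every cell has $h\ge1/(2\sqrt T)$ and $n(h)\ge h^{-2}/2$.

\paragraph{Tests}
A \emph{selector} assigns a value $\alpha_t(c)\in\{-1,0,1\}$ to each current cell $c$. We use three kinds:
\begin{enumerate}[label=(\Alph*),nosep]
\item $\pm\ind{t\ge t_0,\ c=c_0}$, for each $t_0\le T$ and each cell $c_0$ of width at least $1/(2\sqrt T)$;
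\item $\pm\ind{p_t(c)=z}$, for each $z\in\cZ$;
\item $\ind{e_{t,j}>v}-\ind{p_t(c)>v}$, for each $j\le N$ and $v\in\cZ\cup\Gamma$.
\end{enumerate}
Write $c_t$ for the cell used in round $t$, and $\alpha_t=\alpha_t(c_t)$. Summing over all selectors and all $\lambda\in\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$, define
\[
\Phi_t=\sum_{\alpha,\lambda}\exp\bigg(\lambda\sum_{\tau\le t}\Big(\alpha_\tau y_\tau-\max_{\theta\in c_\tau}\big\{\alpha_\tau\theta+\lambda|\alpha_\tau|\theta(1-\theta)\big\}\Big)\bigg).
\]

\begin{algorithm}[ht]
\caption{Hedging over local paths}\label{alg:cells}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Find a distribution on the current cells under which $\E[\Phi_t]\le\Phi_{t-1}$ for both values of $y_t$.
\STATE Draw $c_t$ from it, announce $p_t=p_t(c_t)$, and observe $y_t$.
\STATE Update the state of $c_t$ by $s\leftarrow s+h^2(y_t-s)$, where $h$ is its width.
\STATE If $c_t$ has been used $n(h)$ times, replace it by its two children.
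\ENDFOR
\end{algorithmic}
\end{algorithm}

The tests (A) keep each path within $\cO(h\sqrt L)$ of its cell. Level crossings then calibrate the rounds of a cell up to a small surplus, which the rounds of its parent absorb. The tests (B) and (C) give the regret bounds. The proof is in Appendix~\ref{app:swap}.

\section{Conclusion and Future Directions}
Calibration error must grow polynomially, yet forecasts can stay within a bounded squared distance, and an almost bounded KL-divergence, of perfect calibration. We leave three questions open: (1) the exact order of the minimax KL-distance, which we place between $\sqrt{\log^*T}$ and $\log^*T$; (2) whether a polylogarithmic distance is compatible with $\kcal=\tilde\cO(T^{1/3})$, which neither of our algorithms is shown to achieve; and (3) the rates for three or more outcomes, where a path need not retrace the levels that it has crossed.

\appendix
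\section{Deferred proofs in Section~\ref{sec:implications}}\label{app:implications}
\begin{proof}[Proof of Proposition~\ref{prop:implications}]
The bounds on $\CD_r$ follow from H\"older's inequality and $|q_t-p_t|\le1$. Taylor's formula gives $\breg_{-\ell}(q,p)=\int_p^q|\ell''(u)|(q-u)\,du$. The integral equals $(q-p)^2/2$ if $|\ell''|=1$, and it equals $\KL(q,p)$ if $|\ell''(u)|=1/(u(1-u))$. This proves the first two cases. For $\ell\in\cL$, the affine function $\theta\mapsto\E_{y\sim\theta}[\ell(p,y)-\ell(q,y)]$ is nonpositive at $\theta=p$ and has slope at most $4$ in absolute value. So $\breg_{-\ell}(q,p)\le4|q-p|$, and Cauchy--Schwarz gives the third case.
\end{proof}

\section{Deferred proofs in Section~\ref{sec:upper}}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:transport}}
\begin{proof}
Let $G$ and $F$ be the distribution functions of $\mu$ and $\nu$, so that $D=G-F$. Let $I_\sigma$ be the set of $z$ for which $\sigma$ lies strictly between $F(z)$ and $G(z)$. For almost every $\sigma$, this is an interval of length $|Q_\mu(\sigma)-Q_\nu(\sigma)|$ on which $D$ has constant sign. On it, define $\tau=(\sigma-F)/D\in(0,1)$. Between the jumps of $G$ we have $\tau'=-(1-\tau)f/D$, and the jumps move $\tau$ in the same direction. So $\tau$ is monotone, and
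\[
\int_{I_\sigma}\sqrt{1-\tau}\,\frac f{|D|}\,dz\le\int_0^1\frac{d\tau}{\sqrt{1-\tau}}=2.
\]
By Cauchy--Schwarz, $|I_\sigma|^2\le2\int_{I_\sigma}|D|/(f\sqrt{1-\tau})\,dz$. Now integrate over $\sigma$. For fixed $z$ we have $|d\sigma|=|D|\,d\tau$, which gives the bound $4\int D^2/f$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:module}}
\begin{proof}
We work in the coordinates of the module's chain. Both divergences are invariant under the reflection $u\mapsto1-u$.

\paragraph{Invariants}
All modules of the inactive chain are high, and so are all modules after $M_i$ in the active chain. This holds initially, and each of the four cases of Algorithm~\ref{alg:chain} preserves it. Fix a module, and let $s_t$ be its position at the start of one of its rounds $t$. The invariant shows that $p_t=\psi(s_t)$ unless $t$ is a hit. At a hit, the module is low and the next module is high, so $p_t=\psi(\beta)$.

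Up-steps start below $1$ and have length at most $1$, so $x\le2$ always. A down-step starts above $\phi$, and below $\phi$ its integrand in \eqref{eq:steps} is at least $1/o(\phi)\ge\phi^{-2}$. So it ends at or above $\phi-\phi^2$. The floor never rises, and $\phi-\phi^2$ is increasing on $[0,1/2]$. Hence $x\ge\phi-\phi^2\ge\beta/2$ always.

Write the final floor as $1/(J+2)$, where $J=\min\{H,1/\beta-2\}$. Since $1/k-1/k^2\ge1/(k+2)$ for $k\ge2$, we obtain
\begin{equation}\label{eq:hits}
x\ge\frac1{J+4}\text{ always},\qquad\text{and for }1\le j\le J\text{ the $j$-th hit starts in }\Big[\frac1{j+3},\frac1{j+1}\Big].
\end{equation}

From now on, $a$ and $b$ denote the final crossing counts, and $\xi_0$ is the lowest position reached. The path starts at its highest point. So $b\ge1$ and $b-a\in\{0,1\}$ almost everywhere on $(\xi_0,2)$. Spread each round over its step, with the integrand in \eqref{eq:steps} as its density. As $1+3+\dots+(2a-1)=a^2$, the ones have total density $a^2$ and the zeros have total density $b^2/o$.

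Let $m=\int a^2$ be the number of ones. If $m=0$, then $b=1$ and $\xi_0\ge1/4$, so there are at most $32n$ rounds. Put them in one group, with mean $0$. Each has $\KL(0,p_t)=\log(1+o(s_t))\le1/n$ and $p_t^2\le1/n^2$, and the lemma follows. We assume $m\ge1$ below.

\paragraph{Step I: anchors}
Apply Lemma~\ref{lem:transport} to the starting positions of the ones and the density $a^2$. Only steps that cross $z$ contribute to $D(z)$, so $|D|\le a$, and the cost is at most $8$. For the zeros, $|D|\le b$ and $f=b^2/o\ge b^2$, so the cost is again at most $8$.

Treat the two outcomes separately. Give the round with the $r$-th smallest starting position an \emph{anchor} $v_t=Q_\nu(\sigma)$, where $\sigma\in(r-1,r)$ is chosen so that $(v_t-s_t)^2$ is at most its average over that range of $\sigma$. Then $\sum_t(v_t-s_t)^2\le16$. Moreover, the number of zeros anchored in any interval $I$ differs from $\int_Ib^2/o$ by at most $2$.

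Put $u_t=\psi(v_t)$. The function $\sqrt\psi$ is $n^{-1/2}$-Lipschitz and is constant below $\beta$. At the $j$-th hit we have $s_t\le\max\{\beta,1/(j+1)\}$, so $|\sqrt{\psi(s_t)}-\sqrt{p_t}|\le n^{-1/2}/(j+1)$. Therefore
\begin{equation}\label{eq:move}
\sum_t(\sqrt{u_t}-\sqrt{p_t})^2\lesssim\frac1n\Big(16+\sum_{j\ge1}\frac1{(j+1)^2}\Big)\lesssim\frac1n.
\end{equation}

\paragraph{Step II: unit intervals are short}
Choose $\xi_0<\xi_1<\dots<\xi_m=2$ so that each $U_r=(\xi_{r-1},\xi_r]$ has $\int_{U_r}a^2=1$. Exactly one of the ones is anchored in $U_r$. Let $\delta_r=|U_r|$.

Consider the integers $j$ with $1/(\xi_{r-1}+\delta_r/2)\le j\le1/\xi_{r-1}-4$. Their number $k$ is at least $\delta_r/(2\xi_{r-1}\xi_r)-5$. By \eqref{eq:hits}, each such $j$ is at most $J$, and the $j$-th hit starts in the lower half of $U_r$. At most one of these hits ends inside $U_r$, because each one that does deposits unit mass there. The others cross the upper half of $U_r$, so $(k-1)^2\delta_r/2\le1$ if $k\ge1$. Since $\delta_r\le2$,
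\[
\frac{\delta_r}{2\xi_{r-1}\xi_r}\le6+\sqrt{2/\delta_r}\le7\sqrt{2/\delta_r},\qquad\text{and hence}\qquad\delta_r^{3/2}\le20\,\xi_{r-1}\xi_r.
\]
If $\xi_{r-1}<\xi_r/2$, then $\delta_r>\xi_r/2$, and this inequality gives $\xi_{r-1}\gtrsim\sqrt{\xi_r}\gtrsim\xi_r$. In all cases it gives $\delta_r\lesssim\xi_r^{4/3}$. Thus
\begin{equation}\label{eq:short}
\xi_{r-1}\asymp\xi_r,\qquad\sum_r\frac{\delta_r^2}{\xi_r^2}\lesssim\sum_r\delta_r\xi_r^{-2/3}\le\int_0^2z^{-2/3}dz\lesssim1.
\end{equation}

\paragraph{Step III: groups}
Cut $U_1,\dots,U_m$ greedily into blocks. The block starting at index $r$ is $I=U_r\cup\dots\cup U_{r+\kappa-1}$, where $\kappa\le m-r+1$ is the largest integer such that
\[
\kappa\Delta\le\xi_r^2,\qquad\Delta\coloneqq\xi_{r+\kappa-1}-\xi_r.
\]
By \eqref{eq:short} and $\Delta\le2\xi_r$, all points of $I$ are $\asymp\xi_r$. Let $\bar o$ and $\bar u$ be the values of $o$ and $\psi$ at the right end of $I$. For $U_k\subseteq I$, put $\eps_k=(\delta_k+\Delta)/\xi_k$. Since $o(z)/o(z')\ge(z/z')^2$ for $0<z\le z'$, we have
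\begin{equation}\label{eq:flat}
\psi(z)\asymp o(z)\asymp\bar o\qquad\text{and}\qquad0\le\bar o-o(z)\lesssim\bar o\,\eps_k\qquad\text{for }z\in U_k.
\end{equation}
We also have
\begin{equation}\label{eq:sums}
\sum_{k=1}^m\eps_k^2\lesssim1,\qquad\sum_{\text{blocks}}\frac{\bar o^2}\kappa\lesssim1.
\end{equation}
The first bound follows from \eqref{eq:short} and $\kappa\Delta^2/\xi_r^2\le\Delta\le|I|$. For the second, $\xi_r\ge\beta/2$ gives $\bar o^2\le\bar o\lesssim\xi_r^2$. For every block but the last, maximality of $\kappa$ gives $\xi_r^2/\kappa\le2(\xi_{r+\kappa}-\xi_r)$, and these terms telescope. The last block contributes at most $1$.

The rounds anchored in $I$ form one group. It has $\kappa$ ones and $Z$ zeros, where $|Z-\int_Ib^2/o|\le2$, and its mean is $q=\kappa/(\kappa+Z)$. As $b\ge a$, we have $\int_Ib^2/o\ge\kappa/\bar o$. Hence
\begin{equation}\label{eq:size}
\kappa+Z\ge\max\{1,\kappa/\bar o-1\}\ge\frac\kappa{2\bar o},\qquad\text{so}\qquad q\le2\bar o.
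\end{equation}
Next, $\int_I(b^2-a^2)\le\int_I(2a+1)\lesssim\sqrt{\kappa|I|}$ by Cauchy--Schwarz, and $\int_{U_k}b^2\le\int_{U_k}(2a^2+2)\le6$. Together with \eqref{eq:flat}, these give
\[
|\bar oZ-\kappa|\le2\bar o+\int_I(b^2-a^2)+\int_Ib^2\Big(\frac{\bar o}o-1\Big)\lesssim\bar o+\sqrt{\kappa|I|}+\sum_{U_k\subseteq I}\eps_k.
\]
Now $q-\bar u=(1-\bar u)(\kappa-\bar oZ)/(\kappa+Z)$. By \eqref{eq:size} and Cauchy--Schwarz,
\[
(\kappa+Z)\frac{(q-\bar u)^2}{\bar o}\le\frac{2(\kappa-\bar oZ)^2}\kappa\lesssim\frac{\bar o^2}\kappa+|I|+\sum_{U_k\subseteq I}\eps_k^2.
\]
At most $3+\int_{U_k}b^2/o\lesssim1/\bar o$ rounds are anchored in $U_k$. By \eqref{eq:flat}, each has $u_t\asymp\bar o$ and $|u_t-\bar u|\lesssim\bar o\eps_k$. So together they contribute $\cO(\eps_k^2)$ to $\sum_t(u_t-\bar u)^2/\bar o$. Summing over the blocks and using \eqref{eq:sums}, we obtain
\begin{equation}\label{eq:chi}
\sum_t\frac{(q_t-u_t)^2}{u_t}\lesssim1,\qquad\text{and}\qquad q_t\lesssim u_t\text{ for every }t.
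\end{equation}

\paragraph{Conclusion}
For $p,u\in(0,1/2]$ and $q\lesssim u$, we claim that
\[
\KL(q,p)\lesssim\frac{(q-u)^2}u+\big(1+\log_+(u/p)\big)(\sqrt u-\sqrt p)^2.
\]
If $p\ge u/2$, the logarithm in \eqref{eq:kl-upper} is bounded, and we use the triangle inequality with $(\sqrt q-\sqrt u)^2\le(q-u)^2/u$. If $p<u/2$, then $(\sqrt q-\sqrt p)^2\lesssim u\lesssim(\sqrt u-\sqrt p)^2$, and \eqref{eq:kl-upper} again gives the claim.

Both $u_t$ and $p_t$ are values of $\psi$, so $u_t/p_t\le4^n$. The claim, \eqref{eq:chi} and \eqref{eq:move} yield $\sum_t\KL(q_t,p_t)\lesssim1+n\cdot\frac1n\lesssim1$. Finally, $q_t,p_t\lesssim1/n$. So $(q_t-p_t)^2\lesssim\frac1n(\sqrt{q_t}-\sqrt{p_t})^2\le\frac1n\KL(q_t,p_t)$ by \eqref{eq:kl-lower}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Module $M_{i+1}$ receives a round only after $M_i$ has become low. Before that, $M_i$ must cross $[1,2]$ downwards, which takes at least $n_i$ rounds. Hence only $\cO(\log^*T)$ modules receive rounds. Combine their partitions from Lemma~\ref{lem:module}. The total KL-divergence is $\cO(\log^*T)$, and the total squared distance is $\cO(\sum_i1/n_i)=\cO(1)$.
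\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The upper bounds follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:implications}. \citet{ji2026} prove that for every forecaster there is an outcome sequence with $\E[\CD_1]\ge\frac9{310}\sqrt T$. H\"older's and Jensen's inequalities then give $\E[\CD_r]\ge T^{1-r}(\E[\CD_1])^r=\Omega(T^{1-r/2})$. For $r\ge2$, let all outcomes equal a single fair bit. The only witness is $q=y$, and the first round alone costs at least $2^{-r}$ in expectation.
\end{proof}

\section{Deferred proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $\Lambda=\lfloor(\log^*T)/4\rfloor$, which we assume to be large. Let $B=\sqrt\Lambda$ and $\eps=1/32$. Define $\tau_0=1/T$ and $\tau_{i+1}=(\log(1/\tau_i))^{-1/2}$. Since $\sqrt{\log x}\ge\log\log x$, the number $1/\tau_\Lambda$ is at least the $2\Lambda$-fold logarithm of $T$. Hence $\tau_0<\dots<\tau_\Lambda\le e^{-\Lambda^4}$. For $0\le i<\Lambda$, put
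\[
W_i=(\tau_i,\tau_{i+1}],\qquad\theta_i=\sqrt{\tau_i},\qquad c_i=\tau_{i+1}^{3/2}.
\]
For a set $A$, let $\pay(A)$ be the sum of $p_t$ over the zeros so far with $p_t\in A$.

\paragraph{The adversary}
Play proceeds in stages. Each stage uses one window $W_i$, and the first uses $W_0$. At the start of a stage, the adversary secretly draws $\lambda$ uniformly from $\{4^jc_i:1\le j\le\Lambda^3\}$. Note that $4\tau_i<\lambda$ and $4\lambda\le\tau_{i+1}$. It then plays independent $\mathrm{Ber}(\theta_i)$ outcomes, and checks the following rules in order after each round.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\pay((2c_i,1])\ge B$, play $0$ in all remaining rounds.
\item If the stage has lasted $\lceil\Lambda^3/\theta_i\rceil$ rounds, play $1$ in all remaining rounds.
\item If $\pay((4\tau_i,\lambda])\ge\eps$, the stage \emph{succeeds}. The next stage uses the first later window $W$ with $\pay(W)<\eps$. If there is none, play $1$ in all remaining rounds.
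\end{enumerate}
The stages take at most $\Lambda\lceil\Lambda^3\sqrt T\rceil\le T$ rounds.

Call a round of the stage in $W_i$ \emph{negligible} if $p_t\le4\tau_i$. Over all stages, negligible rounds pay at most $8\Lambda^4\sqrt{\tau_\Lambda}\le\eps/2$. At the start of a stage, neither (a) nor (c) holds. These two rules therefore limit the payment in each stage to $B+2$, and all stages together pay at most $\Lambda^2$.

\paragraph{Bad events}
For the stage in $W_i$, we exclude three events.
\begin{itemize}[leftmargin=*,nosep]
\item \emph{Some one has $p_t>\sqrt{\theta_i}$.} Until this happens, every round with $p_t>\sqrt{\theta_i}$ pays at least $\sqrt{\theta_i}$. So there are at most $\Lambda^2/\sqrt{\theta_i}+1$ opportunities, and the probability is at most $2\Lambda^2\sqrt{\theta_i}$.
\item \emph{Rule (b) applies and the stage has fewer than $\Lambda^3/2$ ones.} By Chebyshev's inequality, the probability is at most $4/\Lambda^3$.
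\item \emph{At the end of the stage, $\pay((\lambda,4\lambda])>\eps$.} Run the stage with rule (c) deleted. This run is independent of $\lambda$, extends the real stage, and ends with $\pay((2c_i,1])\le B+1$. The $\Lambda^3$ possible intervals $(\lambda,4\lambda]$ are disjoint, so the probability is at most $(B+1)/(\eps\Lambda^3)$.
\end{itemize}
There are at most $\Lambda$ stages, so with probability at least $1/2$ no bad event occurs. Assume this, and fix any witness $q$. We show that its cost $\sum_t\KL(q_t,p_t)$ is $\Omega(B)$.

If a one from the stage in $W_i$ has $q_t>c_i$, then
\[
\KL(q_t,p_t)\ge q_t\log(1/p_t)-\log2\ge\tfrac14c_i\log(1/\tau_i)-1=\tfrac14\tau_{i+1}^{-1/2}-1\ge B.
\]
So we may assume that every one from the stage in $W_i$ has $q_t\le c_i$. Call a round \emph{mispriced} if $q_t\notin[p_t/2,2p_t]$. By \eqref{eq:kl-lower}, such a round costs at least $\max\{p_t,q_t\}/12$.

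\paragraph{Case 1: rule (a) applies in $W_i$}
Every positive value of a witness is taken at some one. Hence all $q_t\le c_i$. Every zero with $p_t>2c_i$ is then mispriced, and the cost is at least $B/12$.

\paragraph{Case 2: rule (b) applies}
Calibration gives $\sum_{y_t=0}q_t=\sum_{y_t=1}(1-q_t)\ge\Lambda^3/4$. By \eqref{eq:kl-lower}, $\KL(q_t,p_t)\ge q_t/2-p_t$. So the zeros cost at least $\Lambda^3/8-\Lambda^2\ge B$.

\paragraph{Case 3: every stage succeeds}
When a stage succeeds, the later windows hold total payment below $B$, so at most $B/\eps$ of them are skipped. Thus there are at least $\Lambda/(B/\eps+1)=\Omega(B)$ stages. Fix one, with window $W_i$ and parameter $\lambda$. At the end of the game,
\[
\pay((4\tau_i,\lambda])\ge\eps,\qquad\pay((\tau_i,4\lambda])\le\eps+(\eps+\lambda)+\eps+\eps/2\le4\eps.
\]
The four terms bound, in order, the payment in $(\tau_i,4\tau_i]$ before the stage, the payments in $(4\tau_i,\lambda]$ and in $(\lambda,4\lambda]$ at its end, and the negligible rounds. The last term covers all payments to $W_i$ in later stages.

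If all zeros with $p_t\in(4\tau_i,\lambda]$ are mispriced, they cost at least $\eps/12$. Otherwise, $q$ takes some value $v\in(2\tau_i,2\lambda]$. By calibration, at least $(1-v)/v\ge1/(2v)$ zeros have $q_t=v$. Those that are not mispriced have $p_t\in[v/2,2v]\subset(\tau_i,4\lambda]$, so there are at most $8\eps/v=1/(4v)$ of them. The rest cost at least $1/48$.

In both cases, the rounds with $p_t\in W_i$ or $q_t\in W_i$ cost at least $\eps/12$. Each round is counted for at most two windows, so the total cost is $\Omega(B)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:truthful}}
\begin{proof}
Split the rounds into $k=\lfloor T^{1/5}\rfloor$ blocks of nearly equal length, and use probability $1/4+j/(2k)$ in block $j$. Let $R_j$ be the sum of $y_t-p_t$ over block $j$. Then $\E|R_j|\gtrsim\sqrt{T/k}$. Let $s(u)$ be the sign of $R_j$ for the block whose probability is nearest to $u$. Every witness $q$ satisfies $\sum_ts(q_t)(y_t-q_t)=0$. Also $s(q_t)=s(p_t)$ unless $|q_t-p_t|\ge1/(4k)$. Hence
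\[
\sum_j|R_j|=\sum_t\big(s(p_t)(y_t-p_t)-s(q_t)(y_t-q_t)\big)\le\sum_t\big(|q_t-p_t|+32k^2(q_t-p_t)^2\big).
\]
Take the best witness and let $D=\E[\CD_2]$. Then $\sqrt{kT}\lesssim\sqrt{TD}+k^2D$, so $D\gtrsim\min\{k,\sqrt T/k^{3/2}\}\asymp T^{1/5}$.
\end{proof}

\section{Deferred proofs in Section~\ref{sec:swap}}\label{app:swap}
For $u=\sin^2A$ and $v=\sin^2B$ with $A,B\in[0,\pi/2]$, we have $|u-v|=\sin|A-B|\,\sin(A+B)$. Writing $d=d(u,v)$, this gives
\begin{equation}\label{eq:angle}
\max\big\{d^2,\ d\sqrt{u(1-u)}\big\}\le|u-v|\lesssim d\sqrt{u(1-u)}+d^2.
\end{equation}
Throughout, $L$ exceeds a large absolute constant, by the choice of $C_0$.

\subsection{Hedging and confinement}
\begin{lemma}\label{lem:hedge}
The distribution in Algorithm~\ref{alg:cells} exists. With probability at least $1-\delta$, every selector, every $t\le T$ and every $\lambda\in[1/T,1]$ satisfy
\begin{equation}\label{eq:tests}
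\sum_{\tau\le t}\alpha_\tau y_\tau\le\sum_{\tau\le t}\max_{\theta\in c_\tau}\big\{\alpha_\tau\theta+\lambda|\alpha_\tau|\theta(1-\theta)\big\}+\frac L\lambda.
\end{equation}
On this event, every state $s$ of a cell $c$ of width $h$ has $d(s,c)\lesssim h\sqrt L$.
\end{lemma}
\begin{proof}
For $y\sim\mathrm{Ber}(\theta)$, $\alpha\in\{-1,0,1\}$ and $\lambda\le1$, we have $\E e^{\lambda\alpha(y-\theta)}\le e^{\lambda^2|\alpha|\theta(1-\theta)}$. So against the mixed outcome $\mathrm{Ber}(\theta)$, a current cell containing $\theta$ achieves $\E[\Phi_t]\le\Phi_{t-1}$. By the minimax theorem, one distribution on cells achieves this for both outcomes, and a linear program of polynomial size finds it. Thus $\Phi_t$ is a nonnegative supermartingale. By Ville's inequality, it stays below $\Phi_0/\delta\le e^{L/2}$ with probability at least $1-\delta$. Rounding $\lambda$ down to a power of two gives \eqref{eq:tests}.

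By symmetry, consider a cell $c=[u_-,u_+]\subseteq[0,1/2]$, and let $\eta=h^2$. At any time, let $S_j$ be the sum of the outcomes at its last $j$ uses. The selectors (A) give
\[
j(1-\lambda)u_--L/\lambda\le S_j\le j(1+\lambda)u_++L/\lambda.
\]
The state is a convex combination of the initial state and the past outcomes, in which the $j$-th most recent outcome has weight $\eta(1-\eta)^{j-1}$. These weights decrease in $j$, so summation by parts yields
\[
(1-\lambda)u_--\eta L/\lambda\le s\le(1+\lambda)u_++\eta L/\lambda.
\]
Take $\lambda=\min\{1,h\sqrt{L/u_\pm}\}$ in the respective bounds. This gives $\sqrt{u_-}-3h\sqrt L\le\sqrt s\le\sqrt{u_+}+3h\sqrt L$. Since $u_+\le1/2$, the claim follows.
\end{proof}

\subsection{Fractional witnesses}
A \emph{fractional witness} gives each round a distribution $Q_t$ on $[0,1]$ such that the signed measure $\sum_t(y_t-u)Q_t(du)$ is zero. Its \emph{cost} is $\sum_t\E_{u\sim Q_t}d^2(u,p_t)$.

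\begin{lemma}\label{lem:round}
If all $p_t\in\cZ$ and some fractional witness has cost $D$, then $\CD_\KL\lesssim(D+\log^2T)\log T$.
\end{lemma}
\begin{proof}
Use the coordinate $\omega$. For a dyadic interval $I$ of length $w\ge1/K$, let $\varphi_I$ be $w$ plus the distance from $I$ to $\{0,1\}$. Then $\sum_Iw/\varphi_I\lesssim\log^2T$.

Process the intervals from shortest to longest. An interval $I$ claims all unclaimed mass of $\sum_tQ_t$ inside it if that mass is at least $1/(w\varphi_I)$, or if $I=[0,1]$. Say that $I$ claims mass $A$ of ones and $B$ of zeros. This mass is calibrated, so its mean $u_I=A/(A+B)$ has $\omega(u_I)\in I$. Move it all to $u_I$. If $w>1/K$, it was left unclaimed by the children of $I$. So $A+B\le8/(w\varphi_I)$, and the move costs $\cO(w/\varphi_I)$. The intervals of length $1/K$ cost at most $T/K^2\le1$ in total.

Next, apply the integrality of the transportation polytope, separately to the ones and to the zeros. It assigns whole rounds to the claiming intervals, without increasing $\sum d^2(u_I,p_t)$, so that $I$ receives $A'$ ones and $B'$ zeros with $|A'-A|,|B'-B|\le1$. Let $q_I$ be the mean of this group. The angle between the vectors $(\sqrt A,\sqrt B)$ and $(\sqrt{A'},\sqrt{B'})$ is $\frac\pi2d(q_I,u_I)$. Therefore
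\[
(A'+B')\,d^2(q_I,u_I)\le(\sqrt{A'}-\sqrt A)^2+(\sqrt{B'}-\sqrt B)^2\lesssim\min\Big\{1,\frac1{\min\{A,B\}}\Big\}\lesssim\frac w{\varphi_I}.
\]
For the last step, $\varphi_I=w$ if $I$ touches $\{0,1\}$, and otherwise $\min\{A,B\}\gtrsim(A+B)\varphi_I^2\ge\varphi_I/w$.

By the triangle inequality, the resulting witness has $\sum_td^2(q_t,p_t)\lesssim D+\log^2T$. Every $p\in\cZ$ has $\min\{p,1-p\}\gtrsim1/T$. So \eqref{eq:kl-upper} and its mirror image give $\KL(q_t,p_t)\lesssim d^2(q_t,p_t)\log T$.
\end{proof}

\begin{lemma}\label{lem:fractional}
On the event of Lemma~\ref{lem:hedge}, there is a fractional witness of cost $\cO(L^4)$.
\end{lemma}
\begin{proof}
We move each piece of mass at most four times, so it suffices to add up the costs of the moves. First move each round from $p_t$ to the state $s_t$ of its cell. This costs at most $T/K^2\le1$.

Consider a cell of width $h$. Let $\eta=h^2$ and $\gamma=-\log(1-\eta)\asymp\eta$. Spread each of its rounds over the interval traversed by the state, with density $1/(\gamma(1-u))$ for a one and $1/(\gamma u)$ for a zero. Both densities integrate to exactly $1$. An upward and a downward crossing of $u$ deposit ones and zeros in the ratio $u:(1-u)$. So the mass of the cell splits into a calibrated part and a \emph{surplus}. The surplus consists of a single crossing of the interval between the initial state $s^0$ and the final state $s^1$.

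By symmetry, assume that the cell lies in $[0,1/2]$, and let $s^*$ be its largest state. Over its rounds, $\sum_t(y_t-s_t)=(s^1-s^0)/\eta$. Since $n(h)\gtrsim1/\eta$, it follows that
\begin{equation}\label{eq:variation}
\sum_t|y_t-s_t|\le\sum_t(y_t+s_t)\lesssim n(h)\,s^*\lesssim h^{-3}s^*.
\end{equation}

\paragraph{Boundary cells}
These are the cells with $d(c,0)<Lh$. There are $\cO(L)$ of each width, and they have $s^*\lesssim L^2h^2$. By \eqref{eq:angle} and \eqref{eq:variation}, spreading costs at most $\eta\sum_t|y_t-s_t|\lesssim L^2$. Send surplus ones to $1$ and surplus zeros to $0$, where they are calibrated. By \eqref{eq:angle}, this costs at most $|s^1-s^0|/\gamma\lesssim L^2$. The total is $\cO(L^3)$ per width.

\paragraph{Interior cells}
Every other cell has a parent. Let $\sigma=d(c,0)\ge Lh$. By Lemma~\ref{lem:hedge}, all states of the cell and of its parent lie within $d$-distance $\cO(h\sqrt L)$ of one another. So they satisfy $s\asymp\sigma^2$ and $1-s\asymp1$, and by \eqref{eq:angle} they differ by $\cO(\sigma h\sqrt L)$. By \eqref{eq:angle} and \eqref{eq:variation}, spreading costs $\cO(\eta^2\sigma^{-2}\sum_t|y_t-s_t|)=\cO(h)$. This is $\cO(1)$ per width.

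The surplus has a single outcome $y$. Let $m$ be its mass. For every level $u$ in the range of these states,
\[
m\,|y-u|\lesssim\frac{|s^1-s^0|}\gamma\lesssim\frac{\sigma\sqrt L}h,\qquad\text{and hence}\qquad m\lesssim\frac{\sqrt L}{\sigma h}\le\frac1{h^2\sqrt L}.
\]
The same bounds hold for the surplus of the parent. The parent was used $n(2h)\gtrsim h^{-2}$ times and $L$ is large, so its calibrated part has mass at least $n(2h)/2$. Reserve half of that measure for each child, and call the reserved mass $M\gtrsim n(2h)$.

Distribute the child's surplus in proportion to the reserved measure. This costs $\cO(mh^2L)=\cO(L^{3/2}h/\sigma)$, which sums to $\cO(L^{3/2}\log T)$ per width. The combined mass at level $u$ now has mean $u'=u+m(y-u)/(M+m)$. Move it to $u'$, where it is calibrated. By \eqref{eq:angle}, this costs at most a constant times
\[
(M+m)\cdot\frac{\sigma^2L/h^2}{\sigma^2(M+m)^2}\lesssim\frac L{h^2\,n(2h)}.
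\]
At most $\min\{1/h,\ 2T/n(2h)\}$ interior cells of width $h$ are ever created. Use the first bound if $n(2h)\asymp h^{-3}$, and the second if $n(2h)\asymp\sqrt T/h$. In both cases, these costs sum to $\cO(L)$ per width.

There are $\cO(\log T)$ widths, so the total cost is $\cO(L^4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:swap}}
\begin{proof}
Work on the event of Lemma~\ref{lem:hedge}. Lemmas~\ref{lem:round} and~\ref{lem:fractional} give $\CD_\KL=\cO(L^5)$. It remains to bound the regret.

\paragraph{Reduction to thresholds}
Fix $\ell\in\cL$ and a finite set $V=\{v_1<v_2<\cdots\}\subset[0,1]$. By properness, the affine extension of $y\mapsto\ell(v_k,y)-\ell(v_{k+1},y)$ is nonpositive at $v_k$ and nonnegative at $v_{k+1}$. So it equals $w_k(y-\xi_k)$ for some $w_k\ge0$ and $\xi_k\in[v_k,v_{k+1}]$. The slopes telescope, so $\sum_kw_k\le4$. For $p,p'\in V$,
\[
\ell(p,y)-\ell(p',y)=\sum_kw_k\,\alpha^{(k)}(y-\xi_k),\qquad\alpha^{(k)}=\ind{p'>v_k}-\ind{p>v_k},
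\]
and $\alpha^{(k)}(p-\xi_k)\le0$. It therefore suffices to fix $k$, write $\xi=\xi_k$, and bound $\sum_t\alpha_t(y_t-\xi)$, where $\alpha_t$ is the value of $\alpha^{(k)}$ in round $t$.

\paragraph{One round}
Let $h_t$ be the width of $c_t$, and let $r_t=Ch_t\sqrt L$. By Lemma~\ref{lem:hedge}, we can choose the constant $C$ so that $r_t\ge1/K$ and $d(p_t,\theta)\le r_t$ for all $\theta\in c_t$. We claim that if $\alpha_t(p_t-\xi)\le0$ and $\lambda\le\max\{d(p_t,\xi),1/K\}$, then
\begin{equation}\label{eq:one-round}
\max_{\theta\in c_t}\big\{\alpha_t(\theta-\xi)+\lambda|\alpha_t|\theta(1-\theta)\big\}\lesssim r_t\,\ind{d(p_t,\xi)\le2r_t}.
\end{equation}
If $d(p_t,\xi)\le2r_t$, both terms on the left are $\cO(r_t)$. Otherwise, $\theta$ lies on the same side of $\xi$ as $p_t$, and $d(\theta,\xi)\ge d(p_t,\xi)/2\ge\lambda/2$. Then \eqref{eq:angle} gives $|\theta-\xi|\ge\frac\lambda2\sqrt{\theta(1-\theta)}\ge\lambda\theta(1-\theta)$, so the left side is nonpositive.

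For each width $h$, only $\cO(\sqrt L)$ cells are close enough to $\xi$ to contribute to the right side of \eqref{eq:one-round}. Each of them is used $\cO(\sqrt T/h)$ times. Hence the right side sums over all rounds to $\cO(L\sqrt T\log T)$.

\paragraph{Regret to an expert}
Take $V=\cZ\cup\Gamma$ and $p'=e_{t,j}$. Then $\alpha$ is a selector of kind (C). By \eqref{eq:tests} with $\lambda=1/K$ and by \eqref{eq:one-round}, $\sum_t\alpha_t(y_t-\xi)\lesssim L\sqrt T\log T+LK\lesssim L^2\sqrt T$.

\paragraph{Swap regret}
Fix a swap function $\sigma$, and take $V=\cZ\cup\sigma(\cZ)$ and $p'=\sigma(p_t)$. On the rounds with $p_t=z$, the sign $\alpha_t$ is constant. So for each $z\in\cZ$ we can apply \eqref{eq:tests} to a selector of kind (B), with $\lambda_z=\max\{d(z,\xi),1/K\}$. Summing over $z$ and using \eqref{eq:one-round},
\[
\sum_t\alpha_t(y_t-\xi)\lesssim L\sqrt T\log T+\sum_{z\in\cZ}\frac L{\lambda_z}\lesssim L\sqrt T\log T+LK\log K\lesssim L^2\sqrt T.
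\]
The event of Lemma~\ref{lem:hedge} does not depend on $\ell$, $j$ or $\sigma$, so all these bounds hold simultaneously.
\end{proof}

\end{document}
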